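# When Is Boosting Possible in the Presence of Noise?

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak and strong PAC learning are equivalent when labels are correct. Under random classification noise, Kalai and Servedio showed that black-box boosting cannot pass the noise rate if one-way functions exist. This does not tell us whether the equivalence itself fails. We study that question for partial concept classes and learners given by polynomial-size circuits.

We prove that weak learning implies strong learning at all sufficiently small noise rates, including rates tending to zero, if and only if every class that is learnable without noise is learnable at one fixed positive noise rate. The proof uses no unproven assumption and no black-box restriction.

We also consider weak learners that tolerate more noise. Suppose that those tolerating every constant rate can always be made strong. Then for every $\delta>0$, each class with an Occam algorithm producing $m$-bit hypotheses can be weakly learned at some constant rate, with size and inverse advantage $2^{O(m^\delta)}\mathrm{poly}(n)$. For weak learners in the sense of Kalai and Servedio we obtain $2^{O(\sqrt m)}\mathrm{poly}(n)$. Finally, if every constant noise rate makes some efficiently samplable, learnable problem hard on average, then weak and strong learning differ at an inverse polynomial rate for a class of total functions.

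## 1 Introduction

Schapire [20] proved that a class which can be predicted slightly better than chance, under every distribution, can be learned to any accuracy. He asked what becomes of this theorem when the data are noisy. The basic model for the question is *random classification noise* [2], where each label is flipped independently with probability $\eta<\frac12$.

Kalai and Servedio [14] answered the question for black-box boosters. Such a booster can reach any error above $\eta$, and if one-way functions exist it cannot go below $\eta$. However, each class in their lower bound contains a single function and is trivial to learn. The obstacle is a weak learner that withholds what it knows. We ask about learnability itself:

> Is every class that is weakly learnable with noise also strongly learnable with noise?

There is one easy way for the answer to be yes. Perhaps a little noise never matters, so that everything learnable without noise is learnable with it. This looks like a far stronger statement than a boosting theorem. It would give an efficient algorithm for noisy parity, for example, where no weak learner is known and there seems to be nothing to boost. We show that, in the setting described next, it is the only way for the answer to be yes.

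### 1.1 Our Results

Two conventions apply throughout. Learners are circuits, so they may be non-uniform. Concept classes may be *partial* [1]: a target may be undefined on some instances, and examples are drawn only from where it is defined. The usual boosting theorems hold for partial classes, because reweighting never creates new instances.

Our main result (Theorem 11) is that the following statements are equivalent.

- At all noise rates $\eta(n)$ below some constant, weak learnability implies strong learnability.
- At some constant noise rate, every class that is learnable without noise is strongly learnable.

Thus any learnable class that becomes hard at every constant noise rate, whatever its structure, yields a class on which boosting is impossible by any method. Conversely, the failure of boosting at small rates requires hardness at arbitrarily small constant rates.

The proof applies boosting to a weak learner that tolerates only a vanishing noise rate. One might hope that more tolerant weak learners are easier to boost. Theorems 12 and 14 show that boosting them would also speed up noisy learning for every learnable class. In Table 1, $m$ is the hypothesis length of an Occam algorithm for that class, so exhaustive search costs $2^{O(m)}\mathrm{poly}(n)$.

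| If weak learning implies strong learning whenever the weak learner tolerates... | ...then every learnable class is weakly learnable at a small constant rate, at cost |
|---|---|
| rate $1/(4n)$ | $\mathrm{poly}(n)$ |
| every constant rate below $\frac12$ | $2^{O(m^\delta)}\mathrm{poly}(n)$, for any $\delta>0$ |
| every rate, with size $\mathrm{poly}(n,\frac1{1-2\eta})$ as in [14] | $2^{O(\sqrt m)}\mathrm{poly}(n)$ |

Table 1: The cost bounds both circuit size and inverse advantage. In each row the strong learner needs to tolerate only an inverse polynomial rate. In the second row the resulting constant rate depends on $\delta$.

These conclusions cover ordinary total classes, but the classes that we boost are partial. Theorem 15 removes this feature from the first row when the hardness caused by noise is average-case hardness for an efficiently samplable problem. We do not prove the worst-case equivalence for total classes or for uniform learners.

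### 1.2 Our approach

A learner whose error is far below the noise rate must identify very rare positive examples. We arrange that these examples reveal correctly labeled data for a different learning problem.

Take a batch of $O(\log n)$ noisy examples of that problem. With inverse polynomial probability all its labels are correct. We cannot tell when this happens, but we can attach a random sign whose mean is positive for correct batches and zero for all others. We place batches inside the instances of a new concept, and allow an instance to be positive only if its batches are correct. The signs let us simulate *noisy* labels for the new concept exactly, without knowing its true labels.

To make the new concept weakly learnable, we put its instances at the leaves of a tree. Each node has its own copy of the original problem. Positive instances below a node provide enough correct data to learn that copy. The resulting hypothesis decrypts the labels of instances below the node's right siblings. Any distribution that is not concentrated on one leaf gives noticeable weight to two siblings, and the left one then helps to predict the right one.

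Information flows only from left to right. We can therefore erase the encrypted labels one node at a time, and at the end no learner can find the positive instances. If a strong learner exists, it notices one of these erasures. This gives a noise-tolerant predictor for the original problem.

### 1.3 Related Work

The closest work is [14]. Long and Servedio [18] simplified its positive results. Diakonikolas et al. [9] proved an analogous upper bound and black-box lower bound for Massart noise. Aslam and Decatur [3] boost statistical query learners, which tolerate noise by Kearns's theorem [15], but that model excludes classes such as parity.

Kearns and Li [16] showed that a learner using $M$ examples can be made to tolerate a noise rate of order $(\log M)/M$. This rate shrinks with the desired error. For parity at a constant rate, Blum, Kalai and Wasserman [7] achieve time $2^{O(n/\log n)}$. Blanc et al. [4] prove a general equivalence of a different kind, between malicious and nasty noise.

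Several ingredients are borrowed. Examples that unlock the labels of later examples appear in Blum [5] and Bun [8], using the tree of [12]. Encryption from hard learning problems goes back to Blum et al. [6]. Our signs are a form of the standard unbiased correction for label noise [15, 19]. We also use Yao's passage from distinguishing to predicting [21], and sparse minimax strategies as in Lipton and Young [17].

## 2 PAC Learning Preliminaries

A *concept* of length $n$ is a Boolean function $f$ on a subset of $\{0,1\}^n$, called its domain. A *class* is a set of concepts. Distributions $\mathcal D$ are always supported on the domain of the target. The oracle $EX(f,\mathcal D,\eta)$ returns $(x,z)$, where $x\sim\mathcal D$ and $z$ is $f(x)$ flipped with probability $\eta$. The rate $\eta=\eta(n)$ is known to the learner.

A *learner* is a randomized circuit that receives examples from this oracle and a fresh $x\sim\mathcal D$, and predicts $f(x)$. Its *error* is the overall probability of a wrong prediction. Its *advantage* is $\frac12$ minus its error. Fixing the examples gives a hypothesis, and repetition with validation recovers the usual PAC definitions [13].

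We allow coins of any bias and ignore the exponentially small error in simulating them. Logarithms are to base 2, and $n$ is assumed sufficiently large.

**Definition 1** *A class is* weakly learnable at rate $\eta$ *if learners of size $\mathrm{poly}(n)$ have advantage $1/\mathrm{poly}(n)$ for every target and distribution. It is* strongly learnable at rate $\eta$ *if, for every $\epsilon>0$, learners of size $\mathrm{poly}(n,1/\epsilon)$ have error at most $\epsilon$ for every target and distribution. It is* learnable *if it is weakly learnable at rate $0$.*

**Definition 2** *A class is* mildly tolerant *if it is strongly learnable at rate $n^{-K}$ for some constant $K$.*

Mild tolerance is not automatic for a learnable class, since $\epsilon$ may be much smaller than $n^{-K}$. We use three standard facts.

**Fact 1** *A learner for rate $\eta'$ gives a learner for every rate $\eta\le\eta'$.*

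Indeed, it suffices to flip each label again with probability $(\eta'-\eta)/(1-2\eta)$.

**Fact 2** *Suppose a circuit of size $S$, given noisy examples, outputs with probability at least $\gamma$ a possibly randomized hypothesis of advantage at least $\gamma$. Then a learner of size $\mathrm{poly}(S,1/\gamma,\frac1{1-2\eta})$ has advantage at least $\gamma/4$.*

A hypothesis of error $e$ disagrees with a noisy label with probability $\eta+(1-2\eta)e$. We can therefore repeat the procedure, estimate the errors of its outputs, and keep the best.

An *Occam algorithm of length $m(n)$* maps any $r$ correctly labeled examples to a consistent hypothesis described by at most $m(n)$ bits. It consists of deterministic circuits of size $\mathrm{poly}(n,r)$, and its hypotheses can be evaluated by circuits of size $\mathrm{poly}(n)$. We take $m$ to be positive, nondecreasing and polynomially bounded.

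**Fact 3 ([20, 10])** *Every learnable class has an Occam algorithm.*

To see this in our setting, run AdaBoost on the sample, which has at most $2^n$ distinct instances. With weak hypotheses of advantage $\gamma$, a vote of $O(n/\gamma^2)$ of them is consistent. Reduce the failure probability below the reciprocal of the number of possible inputs, and fix the coins.

## 3 A weakly learnable class

### 3.1 The class

We read an instance of length $n$, under a fixed encoding with padding, as a circuit $\Delta$ followed by a *body*. The body begins with an *address*, which is a sequence of at most $n$ integers from $\{1,\dots,n\}$.

A *node* is a nonempty prefix of an address. An instance is *under* a node if that node is a prefix of its address. A node $u$ is a *left sibling* of $u'$ if they differ only in their last entry, and this entry is smaller in $u$. Throughout, $k$ denotes a nondecreasing positive integer function.

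**Definition 3** *A concept $f$ of length $n$ belongs to $\mathcal T_k$ if the following hold.*

1. *The instances in its domain have the same circuit $\Delta$, and have distinct addresses of equal length.*
2. *The circuit $\Delta$ takes $\kappa+1$ bodies, where $1\le\kappa\le\min\{k(n),n\}$.*
3. *Let $u$ be a left sibling of $u'$. If $x_1,\dots,x_\kappa$ are distinct positive instances under $u$, and $x$ is an instance of the domain under $u'$, then $\Delta$ outputs $f(x)$ on the bodies of $x_1,\dots,x_\kappa,x$.*

### 3.2 Weak learners

Write $\mathcal D|_u$ for $\mathcal D$ conditioned on lying under $u$. Fix a threshold $\theta=1/\mathrm{poly}(n)$ with $\theta\le\frac12$. Call $(u,u')$ a *useful pair* if:

- $u$ is a left sibling of $u'$, and both have probability at least $1/(2n^2)$;
- positive instances have probability at least $\frac14$ under $\mathcal D|_u$;
- every instance has probability less than $\theta$ under $\mathcal D$.

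**Lemma 4** *Suppose a polynomial-size procedure, given examples at rate $\eta$ from $\mathcal D|_u$ and $\mathcal D|_{u'}$ for any useful pair, outputs with probability $1/\mathrm{poly}(n)$ a hypothesis of advantage $1/\mathrm{poly}(n)$ under $\mathcal D|_{u'}$. Then $\mathcal T_k$ has a learner at rate $\eta$ with advantage $1/\mathrm{poly}(n)$ and size $\mathrm{poly}(n,\frac1{1-2\eta})$.*

**Proof:** By Fact 2, it suffices to guess which of the following cases holds and to succeed with inverse polynomial probability. Each hypothesis below flips a coin wherever we do not specify its value.

If an instance has probability at least $\theta$, draw an instance and guess its label. With probability at least $\theta/2$ this gives advantage at least $\theta/2$.

Otherwise, walk down from the root of the tree of addresses, always moving to the heaviest child. Suppose that every child not taken has probability less than $1/(2n^2)$. There are at most $n^2$ such children, so the final address has probability more than $\frac12$. It belongs to a single instance, a contradiction. Hence some siblings $u,u'$, with $u$ on the left, both have probability at least $1/(2n^2)$. We guess each with probability at least $1/(2n^3)$ by taking a random prefix of a sampled address.

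If positives have probability less than $\frac14$ under $\mathcal D|_u$, predicting $0$ under $u$ gives advantage at least $1/(8n^2)$. Otherwise the pair is useful. We sample from the two conditional distributions by filtering, allowing $2n^3$ draws per example, which fails with exponentially small probability. We run the given procedure and use its hypothesis under $u'$. This loses a factor of at most $2n^2$ in advantage. ■

**Lemma 5** *(i) $\mathcal T_k$ is weakly learnable at rate $1/(4k(n))$.*

*(ii) If $k(n)=\lceil\log n\rceil$, then at every rate $\eta<\frac12$ the class $\mathcal T_k$ has a learner with advantage $1/\mathrm{poly}(n)$ and size $\mathrm{poly}(n,\frac1{1-2\eta})$.*

**Proof:** Apply Lemma 4 with $\theta=1/(8n^4)$. Conditioned on being positive and under $u$, each instance has probability at most $8n^2\theta$. So $\kappa\le n$ independent such instances are distinct with probability at least $\frac12$. Substituting them into $\Delta$ then gives a hypothesis with no error under $u'$.

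For (i), draw $\kappa$ examples under $u$ whose noisy label is $1$. Each is positive with probability at least $(1-\eta)/(1+2\eta)\ge1-3\eta$. All are positive with probability at least $1-3\kappa\eta\ge\frac14$.

For (ii), draw $\kappa$ examples under $u$ and ignore their labels. All are positive with probability at least $4^{-\kappa}\ge1/(4n^2)$. ■

## 4 What a strong learner for $\mathcal T_k$ can do

### 4.1 Sources

We will use a strong learner for $\mathcal T_k$ in two ways. The following definition covers both.

A *decoder of size $w$ and arity $\kappa$* is a circuit with at most $w$ wires, counting inputs and outputs. It takes $\kappa$ strings, called *items*, and outputs the description of a hypothesis circuit on instances of some fixed length at most $w$.

**Definition 4** *A* $(w,L)$-source *for a decoder consists of two independent oracles. The first is $EX(f,\mathcal D,\eta)$, with $\eta\le\frac12-\frac1w$. The second returns independent, identically distributed* hints *$(I,W)$, where $I$ is an item and $W\in\{-1,0,1\}$. Write $g(I)=E[W\mid I]$, call $I$* good *if $g(I)>0$, and let $N=w^L$. We require:*

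- **(S1)** *$g\ge0$ and $E[W]\ge w^{-1/L}$.*
- **(S2)** *With probability at least $1-2/N^2$ over $N$ independent items, every choice of $\kappa$ good ones among them is decoded, in any order, to a hypothesis of error at most $\frac14$ for $(f,\mathcal D)$.*

Good items may be rare and hard to recognize, so collecting $\kappa$ of them by guessing may take time exponential in $\kappa$. The next lemma removes this cost.

**Lemma 6** *Suppose $\mathcal T_k$ is mildly tolerant. Then there are constants $L,c$ such that the following holds for all sufficiently large $w$. For every decoder of size $w$ and arity $\kappa\le k(w)$, there is a randomized circuit of size $w^c$ which, given access to any $(w,L)$-source for that decoder, predicts $f$ under $\mathcal D$ with advantage at least $w^{-c}$.*

We first construct a predictor for each distribution over sources, and then apply the minimax theorem.

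### 4.2 Building a concept from sources

Let $n=w^a$, where $a$ is an absolute constant specified below. By Fact 1 we may assume that the strong learner $B$ works at rate $\nu=n^{-K}$ with $K\ge1$. Set
$$\epsilon=\frac{\nu}{4w}.$$
Let $M=w^{O(1)}$ bound the size of $B$ at length $n$ and error $\epsilon$. We give $B$ exactly $M$ examples. None of these quantities depends on $L$, so we can choose a constant integer $L$ with
$$N=w^L\ge\frac{6(M+1)^2}{\epsilon}.\tag{1}$$

Fix the decoder and a finitely supported distribution $\mathcal P$ over its $(w,L)$-sources. Use the addresses $\{1,\dots,w\}^L$. There are $N$ leaves and at most $2N$ nodes. Give each node $v$ an independent source $S_v\sim\mathcal P$, with function $g_v$.

To *encrypt* a bit $y$ under $v$, draw $t=w^4$ noisy examples $(x_i,z_i)$ from $S_v$ and output the pairs $(x_i,z_i\oplus y)$. A hypothesis *decrypts* this ciphertext to $0$ if it agrees with more than half of the labels, and to $1$ otherwise.

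A *record* at a leaf whose prefixes are $v_1,\dots,v_L$ is generated as follows.

1. Draw a hint $(I_j,W_j)$ from $S_{v_j}$ for each $j$.
2. Set $y=1$ with probability $q=\nu\prod_j g_{v_j}(I_j)$, and $y=0$ otherwise.
3. For every left sibling $u$ of any $v_j$, make a fresh encryption of $y$ under $u$.

The body consists of the address, the items $I_1,\dots,I_L$ and the ciphertexts, padded to a common length. It does not contain the signs $W_j$. The label is $y$.

All instances carry the following circuit $\Delta$. Given $\kappa+1$ bodies, it finds the first level $j$ at which the first and last addresses differ. Let $u$ be the level-$j$ prefix of the first address. The circuit decodes the $j$th items of the first $\kappa$ bodies. It uses the resulting hypothesis to decrypt the last body's ciphertext under $u$.

For $w$ large in terms of $L$, a body has at most $w^7$ bits, and the size of $\Delta$ is a fixed polynomial in $w$. Hence an absolute constant $a$ suffices for the instance to fit in $w^a$ bits.

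**Claim 7** *Generate one record at each leaf. With probability at least $1-5/N$, these $N$ labeled instances form a concept in $\mathcal T_k$.*

**Proof:** Each source supplies at most $N$ items. So the event in (S2) holds at every node except with probability $2N\cdot2/N^2=4/N$.

A hypothesis of error at most $\frac14$ agrees with a noisy label with probability at least $\frac12+\frac1{2w}$. By Hoeffding's inequality, it decrypts a given ciphertext incorrectly with probability at most $e^{-t/(2w^2)}=e^{-w^2/2}$. There are fewer than $2^{w+1}$ hypotheses and at most $NLw$ ciphertexts. So, except with probability $1/N$, every ciphertext is decrypted correctly by every hypothesis of error at most $\frac14$ for its source.

Suppose both events hold. Every item in a positive record is good. Therefore any $\kappa$ distinct positive instances under $u$ yield a hypothesis that decrypts all ciphertexts under $u$. This is condition 3 of Definition 3. The other conditions hold by construction and because $\kappa\le k(w)\le k(n)$. ■

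### 4.3 Erasing the ciphertexts

The *real experiment* draws the sources and $M+1$ independent uniform addresses. It generates an independent record for each draw and flips each label with probability $\nu$. The learner $B$ receives the first $M$ noisy examples and predicts the label of the last instance. Let $y^*$ and $z^*$ be the true and noisy labels of that instance.

If the addresses are distinct, this is the same as learning the concept of Claim 7 under the uniform distribution on its domain. By (1), the prediction differs from $y^*$ with probability at most
$$\epsilon+\frac5N+\frac{(M+1)^2}{N}\le2\epsilon.$$

The *erased experiment* is identical, except that every ciphertext encrypts $0$.

**Claim 8** *In the erased experiment the prediction differs from $y^*$ with probability at least $4\epsilon$.*

**Proof:** Condition on the sources and on everything $B$ sees. Then $y^*=1$ with probability $q\le\nu\le\frac12$, so either prediction is wrong with probability at least $q$. By (S1) and the independence of the hints, $E[q]\ge\nu(w^{-1/L})^L=4\epsilon$. ■

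Say that an experiment *accepts* if the prediction equals $z^*$. The real experiment accepts with probability at least $(1-2\nu)\,2\epsilon\ge\epsilon$ more than the erased one. Put
$$\beta=\frac{\epsilon}{2N(M+1)t}=w^{-O(1)}.$$

**Claim 9** *Some deterministic circuit of size $w^{O(1)}$, given examples and hints from a source $S\sim\mathcal P$, has average advantage at least $\beta/2$. The size bound does not depend on $\mathcal P$.*

**Proof:** List the nodes in left-to-right postorder. Thus a node comes after its descendants, after its left siblings, and after the left siblings of its ancestors. Pass from the real experiment to the erased one by treating the nodes in this order. At node $v$, change the pairs in ciphertexts under $v$ from $(x_i,z_i\oplus y)$ to $(x_i,z_i)$, one at a time.

Index the steps by the node, the record and the position in the ciphertext. There are at most $2N(M+1)t$ steps, so one of them lowers the acceptance probability by at least $\beta$. Let $v$ be its node. We show that the experiments just before and just after this step can be run using only the two oracles of $S_v$.

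In a record whose address is not under $v$, the items and the label are independent of $S_v$. Such a record needs $S_v$ only to supply examples for a ciphertext.

Now take a record whose address is under $v$. Each of its ciphertexts belongs to a proper descendant of $v$, a left sibling of $v$, or a left sibling of an ancestor of $v$. All of these have already been erased. So the true label $y$ is needed only to produce the noisy label $z$, and
$$\Pr[z=1\mid I_1,\dots,I_L]=\nu+(1-2\nu)\,\nu\prod_j g_{v_j}(I_j).$$
We may instead skip $y$ and set $z=1$ with probability
$$\nu+(1-2\nu)\,\nu\prod_j W_j.\tag{2}$$
This number lies in $[0,1]$. Because the hints are independent, its conditional mean given the items is the required probability. The simulation is therefore exact and does not use $g_v$. It also applies to the last record, since acceptance depends on $z^*$ rather than $y^*$.

By averaging, fix all randomness other than $S_v$ and its oracle answers so that the gap remains at least $\beta$. In particular we fix the addresses, all data from other sources, and the uniform thresholds used to sample from (2). The pair changed at our step must then belong to a record with $y=1$, since otherwise the gap would be zero.

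We obtain a circuit $G$ of size $w^{O(1)}$ that computes acceptance from examples and hints of $S_v$ together with the changed pair. Displaying only this last input,
$$E[G(x,1-z)]-E[G(x,z)]\ge\beta,$$
where $(x,z)$ is a fresh noisy example and the expectation includes $S_v\sim\mathcal P$.

Given $x$, choose a uniform bit $b$. Predict $1-b$ if $G(x,b)=1$, and predict $b$ otherwise. The prediction equals $z$ with probability at least $\frac12+\frac\beta2$. The sources in $\mathcal P$ may have different noise rates, so we return to $f$ by a simple device. Let the predictor also receive one independent bit of bias $\eta$, which it can sample because the rate is known, and flip its prediction when that bit is $1$. The flipped prediction agrees with $f(x)$ exactly as often as the original agrees with $z$. Treating this bit as an input and fixing $b$ proves the claim. ■

### 4.4 Proof of Lemma 6

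The circuits in Claim 9 belong to a finite set $\mathcal G$ that does not depend on $\mathcal P$. We may give them a common input format of $r=w^{O(1)}$ bits.

By the minimax theorem, for every finite set of sources there is a distribution on $\mathcal G$ with expected advantage at least $\beta/2$ on each of them. The distributions on $\mathcal G$ form a compact set and each of these constraints is closed. Hence one distribution works for all sources.

Draw $O(r/\beta^2)$ circuits from it. By Hoeffding's inequality and a union bound over the $2^r$ inputs, for some outcome their average output is within $\beta/4$ of its expectation on every input. Running a random circuit from this list has advantage at least $\beta/4$ on every source. ■

## 5 Boosting is as hard as tolerating noise

We now turn noisy examples of an arbitrary learnable class into a source.

**Lemma 10** *Suppose $\mathcal T_k$ is mildly tolerant. Then there is a constant $\eta_0>0$ with the following property. For every class $C$ with an Occam algorithm of length $m$, there is a polynomial $p$ such that whenever*
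$$w\ge p(n)\qquad\text{and}\qquad k(w)\log w\ge m(n),$$
*the concepts of length $n$ in $C$ have a learner at rate $\eta_0$ with size and inverse advantage $w^{O(1)}$.*

**Proof:** Take $L$ from Lemma 6, let $N=w^L$, and set
$$1-2\eta_0=2^{-1/(20L^2)},\qquad b=10L\lceil\log w\rceil,\qquad\kappa=\min\{k(w),m\}.$$
Then $b\ge10\log N$ and $\kappa b\ge10m$.

To make a hint, draw $b$ examples at rate $\eta_0$ and flip each label *again* with probability $\eta_0$. The item is the resulting labeled batch. The sign $W$ is $1$ if we made an even number of flips and $-1$ otherwise. The decoder runs the Occam algorithm on the union of $\kappa$ batches. Its size is $\mathrm{poly}(n,\log w)$, which is at most $w$ for a suitable $p$.

To check (S1), consider one position of the batch. Its final label is correct if neither flip occurred or both did. These two events have total signed probability
$$(1-\eta_0)^2-\eta_0^2=1-2\eta_0.$$
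The final label is wrong if exactly one flip occurred. These two events are equally likely and have opposite signs, so they cancel. Multiplying over positions shows that $g\ge0$, and that an item is good exactly when all its labels are correct. Since $b\le20L\log w$, we also have $E[W]=(1-2\eta_0)^b\ge w^{-1/L}$.

If the event in (S2) fails, some hypothesis of at most $m$ bits has error above $\frac14$ but agrees with $f$ on all instances of some $\kappa$ of the $N$ batches. Since $3/4<2^{-2/5}$, this has probability at most
$$N^\kappa\,2^{m+1}(3/4)^{\kappa b}\le2\cdot2^{\kappa b/10+\kappa b/10-2\kappa b/5}=2\cdot2^{-\kappa b/5}\le\frac2{N^2}.$$

Thus every target in $C$ and every distribution give a source for the same decoder. Both oracles of that source can be simulated from noisy examples. Lemma 6 supplies the learner. ■

**Theorem 11** *For partial concept classes and circuit learners, the following are equivalent.*

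*(a) There is a constant $\eta_1>0$ such that, for every noise rate $\eta(n)\le\eta_1$, every class that is weakly learnable at rate $\eta$ is strongly learnable at rate $\eta$.*

*(b) There is a constant $\eta_2>0$ such that every class that is learnable without noise is strongly learnable at rate $\eta_2$.*

**Proof:** Assume (b), and let a class be weakly learnable at a rate $\eta\le\eta_2$. By Fact 1 it is learnable without noise. It is therefore strongly learnable at rate $\eta_2$, and so at rate $\eta$.

Assume (a), and take $k(n)=n$. By Lemma 5(i), $\mathcal T_k$ is weakly learnable at rate $1/(4n)$. By (a) it is mildly tolerant. Let $C$ be any learnable class. Fact 3 gives it an Occam algorithm of polynomial length, so Lemma 10 applies with $w=\mathrm{poly}(n)$. Hence $C$ is weakly learnable at a rate $\eta_0$ that does not depend on $C$. By Fact 1 and a second use of (a), it is strongly learnable at rate $\eta_2=\min\{\eta_0,\eta_1\}$. ■

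The particular rate $1/(4n)$ is unimportant. Taking $k(n)=\lceil n^\delta\rceil$ shows that, for any fixed $\delta>0$, it suffices to assume (a) for rates that are $\Omega(n^{-\delta})$.

## 6 Weak learners that tolerate more noise

We continue to work with partial classes and circuit learners. First consider weak learners as defined in [14], which handle every noise rate with polynomial dependence on $1/(1-2\eta)$.

**Theorem 12** *Suppose that a class is mildly tolerant whenever it has learners of advantage $1/\mathrm{poly}(n)$ and size $\mathrm{poly}(n,\frac1{1-2\eta})$ at all rates $\eta<\frac12$. Then there is a constant $\eta_0>0$ such that every class with an Occam algorithm of length $m$ has a learner at rate $\eta_0$ with size and inverse advantage $2^{O(\sqrt m)}\mathrm{poly}(n)$.*

**Proof:** By Lemma 5(ii), $\mathcal T_k$ is mildly tolerant for $k(n)=\lceil\log n\rceil$. Apply Lemma 10 with $w=2^{\lceil\sqrt m\rceil}p(n)$. ■

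We can do much better if the weak learner's polynomial may depend on the constant noise rate. A strong learner for one of our classes then gives a weak learner for a harder one, which can be boosted in turn.

**Lemma 13** *Let $k'(n)=k(n)\lceil\log n\rceil$. If $\mathcal T_k$ is mildly tolerant, then $\mathcal T_{k'}$ is weakly learnable at every constant rate $\eta<\frac12$.*

**Proof:** Take $L$ from Lemma 6, and let $\ell=\lceil\log n\rceil$ and $\kappa=\min\{k(n),n\}$. An item is a list of $\ell$ instances of length $n$.

The decoder receives $\kappa\ell\ge\min\{k'(n),n\}$ instances. It reads $\Delta$ from the first, and substitutes their bodies into all but the last argument of $\Delta$. It outputs the hypothesis that applies the resulting circuit to the body of its input. This decoder has size $\mathrm{poly}(n)$ and does not depend on the target.

Choose $w=\mathrm{poly}(n)$, with $w\ge n$, large enough that the decoder has size at most $w$, that $\eta\le\frac12-\frac1w$, and that
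$$\left(\frac{1-2\eta}{4}\right)^{\ell}\ge w^{-1/L}.$$
This is possible because $\eta$ is constant. Let $N=w^L$. We apply Lemma 4 with $\theta=1/(N^4\ell^2n^2)$, which is inverse polynomial.

Given a useful pair $(u,u')$, form a source whose example oracle is $EX(f,\mathcal D|_{u'},\eta)$. To make a hint, draw $\ell$ noisy examples $(x_i,z_i)$ from $\mathcal D|_u$. The item is $(x_1,\dots,x_\ell)$. If $z_i=1$, let $W_i=1$. If $z_i=0$, let $W_i=-1$ with probability $\eta/(1-\eta)$ and $W_i=0$ otherwise. Then
$$E[W_i\mid x_i]=\frac{1-2\eta}{1-\eta}\,f(x_i).$$
Put $W=\prod_iW_i$. It follows that $g\ge0$, that an item is good exactly when all its instances are positive, and that $E[W]\ge((1-2\eta)/4)^\ell$. This proves (S1).

Every instance has probability at most $2n^2\theta$ under $\mathcal D|_u$. So the $N\ell$ instances in $N$ items are distinct except with probability $(N\ell)^2n^2\theta=1/N^2$. In that event, any $\kappa$ good items contain $\kappa\ell$ distinct positive instances under $u$. By Definition 3 the decoded hypothesis has no error under $u'$. This proves (S2).

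Lemma 6 gives a predictor of advantage $\gamma=1/\mathrm{poly}(n)$ under $\mathcal D|_{u'}$. Fixing its examples and hints at random gives, with probability at least $\gamma$, a hypothesis of advantage at least $\gamma/2$. This is the procedure required by Lemma 4. ■

**Theorem 14** *(i) Suppose that every class that is weakly learnable at all constant rates below $\frac12$ is mildly tolerant. Then for every $\delta>0$ there is a constant $\eta_0>0$ such that every class with an Occam algorithm of length $m$ has a learner at rate $\eta_0$ with size and inverse advantage $2^{O(m^\delta)}\mathrm{poly}(n)$.*

*(ii) Suppose that weak learnability implies strong learnability at every sufficiently small constant rate. Then for every $\delta>0$ there is a positive constant rate at which every such class can be learned to any error $\epsilon$ with size $2^{O(m^\delta)}\mathrm{poly}(n,1/\epsilon)$.*

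**Proof:** Let $k_j(n)=\lceil\log n\rceil^j$. Under the hypothesis of (i), Lemma 5(ii) shows that $\mathcal T_{k_1}$ is mildly tolerant. Lemma 13 and induction give the same for every $\mathcal T_{k_j}$. Choose $j\ge1/\delta$ and apply Lemma 10 with $w=2^{\lceil m^\delta\rceil}p(n)$. This proves (i).

By Fact 1, the hypothesis of (ii) implies that of (i). Take $p$ strictly increasing, and pad instances of length $n$ to length $w(n)$. By (i), the padded class is weakly learnable at every sufficiently small constant rate. It is therefore strongly learnable at such a rate, with size $\mathrm{poly}(w,1/\epsilon)$. ■

## 7 Total concept classes

The concept in Section 4 is partial because a learner cannot tell which strings occur in its large random table. If the sources can be sampled efficiently, we can generate the table pseudorandomly and let the ciphertexts reveal its seeds. All strings outside the table can then be labeled $0$.

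**Definition 5** *We say that* noise is hard on average *if there are a learnable class $C$ and a polynomial-time sampler with the following properties. On input $1^d$, the sampler outputs a circuit agreeing with a concept $f\in C$ of length $d$, and a circuit sampling a distribution $\mathcal D$ on its domain. At every constant rate $\eta>0$, every polynomial-size learner has advantage $d^{-\omega(1)}$ on average over $(f,\mathcal D)$.*

**Theorem 15** *If noise is hard on average, then some class of total functions is weakly learnable at an inverse polynomial rate but is not strongly learnable at any inverse polynomial rate.*

**Proof:** We first obtain a pseudorandom generator. Compare polynomially many examples of a sampled problem at rate $\frac14$ with the same instances labeled at random. Changing one label at a time and predicting as in Claim 9 shows that these are computationally indistinguishable. For a large enough polynomial they are statistically far apart: with high probability, only the first sample agrees on two thirds of its labels with a circuit of the size output by the sampler. Goldreich [11] showed that two efficiently samplable ensembles with these properties imply a pseudorandom generator. The argument preserves security against polynomial-size circuits.

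**The class.** Let $m$ be the Occam length of $C$, let $\kappa=m(d)$, and let $w$ be a sufficiently large polynomial in $d$. For positive integers $K,L\le\log w$, use the tree of Section 4.2 and the values $\eta_0,b$, hints and decoder of Lemma 10. Put $\nu=n^{-K}$. Here $n$ is a fixed polynomial in $w$, large enough to hold the instances below for all such $K,L$.

Each node has a $d$-bit seed. The first node of the top level has seed $s$. The generator expands the seed of a node $v$ into four strings:

- the seed of its first child;
- the seed of its next sibling;
- *source coins*, on which the sampler produces the problem underlying $S_v$;
- *work coins*.

Before use, the work coins are XORed with $H(v)$, where $H$ belongs to a $\kappa$-wise independent family with descriptions of length $\mathrm{poly}(w)$.

Part of the work coins of $v$ generates its *lock*. This is a bitwise encryption under $v$ of the seed of its next sibling and the source coins of its proper ancestors. If $v$ is a leaf, another part generates its items and label by Steps 1 and 2 of Section 4.2. These steps are efficient, since $g$ is a known constant on correct batches and zero on the others.

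The instance at a leaf contains $K,L,H$, the address, the items and the locks of the $L$ nodes on its path. Define a total function $F$ to be $1$ on the instances whose label is $1$, and $0$ on all other strings. Include $F$ in the class if, for every node $u$, any $\kappa$ distinct positive instances under $u$ decode to a hypothesis that correctly decrypts the lock of $u$.

For every $s$, a random $H$ puts $F$ in the class with probability at least $1-5/N$. This is because the union bounds in Lemma 10 and Claim 7 involve only $\kappa$ items, or one ciphertext, at a time. There are at most $2Nw$ ciphertexts in all.

**Weak learning.** First suppose there is no noise. If positives have probability less than $\frac14$, predict $0$. Otherwise apply the walk in Lemma 4 to the distribution of positive instances, with $\theta=1/(2n^4)$. Either one instance is heavy and can be memorized, or two siblings $u,u'$, with $u$ on the left, each hold at least $1/(2n^2)$ of the positive mass.

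In the second case, $\kappa$ sampled positives under $u$ are distinct with probability at least $\frac12$, and they open the lock of $u$. They also display $K,L,H$ and the locks of the ancestors of $u$. This information determines, efficiently, the instance and label at every leaf under $u'$. We can thus compute $F$ on all strings whose address is under $u'$, which gives inverse polynomial advantage.

Fact 2 now gives a weak learner. If it uses $r$ examples and has advantage $\gamma$, it retains advantage $\gamma/2$ at noise rate $\gamma/(2r)$.

**Hardness of strong learning.** Suppose that $B$ strongly learns the class at rate $\nu=n^{-K}$, where we may take $K$ to be a positive integer. Choose $\epsilon,M,L$ as in Section 4.2. For large $w$ we have $K,L\le\log w$. Draw $s$ and $H$, run $B$ on the uniform distribution over the $N$ leaf instances, and condition on all $M+1$ addresses being distinct. By (1), its error is at most $2\epsilon$.

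Traverse the tree depth first, from left to right, making two changes at each node $v$.

*On entering $v$*, replace the expansion of its seed by a uniform string. The seed is uniform at this point. Its only other possible occurrence was in the lock of the preceding sibling, which has been erased. So the change is indistinguishable by the security of the generator.

*On leaving $v$*, erase its lock by encrypting zeros instead. The source coins of $v$ are now uniform. They occur in no lock, since the locks of its descendants have been erased. The work coins of $v$ and of all leaves under it are uniform too. Thus the noisy examples under $v$ can be generated from hints by (2), and hints can be generated from examples of $S_v$ at rate $\eta_0$. As in Claim 9, a non-negligible change in acceptance probability would give a polynomial-size predictor with non-negligible average advantage. Definition 5 rules this out.

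There are polynomially many changes, so the acceptance probability changes negligibly in total. At the end all coins are uniform, and the proof of Claim 8 shows that the error is at least $4\epsilon$. The acceptance probability has therefore dropped by at least $\epsilon=1/\mathrm{poly}(d)$, a contradiction. ■

## 8 Conclusions

For partial classes and circuit learners, the equivalence of weak and strong learning survives all small noise rates exactly when some constant noise rate is harmless for every learnable class. The black-box barrier of [14] follows from one-way functions. The corresponding statement about learnability turns on whether noise itself causes computational hardness.

Three gaps remain. Our worst-case equivalence uses partial classes and non-uniform advice. The constant rate that it delivers is small, because a batch must be long enough to be informative while still having a noticeable chance of being correct. Finally, for more tolerant weak learners we obtain subexponential rather than polynomial bounds. We do not know whether the exponent $\sqrt m$ in Theorem 12 can be improved.
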